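# Leading-Order Optimality of the Karmarkar-Karp Algorithm among Comparison-Based Differencing Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karmarkar-Karp algorithm partitions a list of numbers by repeatedly differencing its two largest entries. We ask whether another choice of pairs does better on $n$ independent uniform numbers. We consider all rules that irrevocably replace two numbers by their difference or sum and that see only the order of the current list. Their memory and computing time are unlimited. We prove that each such rule leaves, with high probability, a discrepancy of at least $n^{-(c+o(1))\ln n}$ with $c=1/(2\ln 2)$. The Karmarkar-Karp algorithm attains this constant. We then let the rule also read $b\le\log_2 n$ leading binary digits of each number. Up to an additive error $O(\log n\log\log n)$, the best attainable value of $\log_2(1/\text{discrepancy})$ becomes $\frac12\log_2^2 n+\Theta(b^2)$.

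## 1 Introduction

Take $n$ random numbers and play the following game of solitaire. In each move you replace two numbers of your choice by their difference, and no move can be taken back. You are never told the values, only their current order. You want the last remaining number to be small. How should you play?

Each move commits two groups of inputs to opposite sides of a partition. The last number is therefore the discrepancy

$$L=\Big|\sum_{i\in A}a_i-\sum_{i\notin A}a_i\Big|$$

of some partition of the inputs $a_1,\dots,a_n$, and each strategy is a heuristic for the number partitioning problem. Throughout, the $a_i$ are independent and uniform on $[0,1]$. The optimal discrepancy is then of order $\sqrt n\,2^{-n}$ [1].

The choice of strategy matters. The *paired differencing method* (PDM) differences adjacent numbers in rounds and reaches only $\Theta(1/n)$ on average [2]. The *largest differencing method* (LDM) of Karmarkar and Karp [3] always takes the two largest numbers, and Yakir proved that it reaches $n^{-\Theta(\ln n)}$ [4]. Boettcher and Mertens [5] used a rate equation and a Fibonacci-like model to predict the scaling

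$$n^{-c\ln n},\qquad c=\frac1{2\ln 2}. \tag{1}$$

They also observed that all serious competitors of LDM rest on the same elementary move, and they suggested that differencing marks a barrier.

Rigorous barriers have since been found for other classes of algorithms. Gamarnik and Kızıldağ [6] rule out stable algorithms at nearly exponentially small discrepancies. Mallarapu and Sellke [7] show that algorithms of coordinate degree $D$ do not get below $2^{-\tilde O(D)}$. Vafa and Vaikuntanathan [8] exclude $2^{-\log^{3+\varepsilon}n}$ in polynomial time, assuming that certain lattice problems are hard. None of these results locates the constant in (1). The lower bounds of [2,4] each concern one fixed strategy. To our knowledge, the best way to play the game has not been studied.

We show that no strategy improves the constant in (1), and that LDM attains it. The bound is unconditional and allows unlimited computation. We also determine how much more a player must know to improve the constant: $o(\log n)$ leading digits of each number do not suffice, while any fixed positive multiple of $\log n$ digits does.

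Section 2 defines the rules and states the results. Sections 3 and 4 prove the barrier by tracking how precisely each number is known. In Section 5 we turn the similarity Ansatz of [5] into an inequality, which shows that LDM meets the barrier. Section 6 constructs a rule that profits from digits. One estimate for that rule is deferred to the Appendix.

## 2 Differencing Rules

We write $\log=\log_2$ and $y=\log n$, so that (1) equals $2^{-y^2/2}$. All constants in $O(\cdot)$ are absolute. "With high probability" means with probability tending to one as $n\to\infty$. Ties and zeros have probability zero and are ignored.

A *move* replaces two numbers $u,v$ of the current list by $|u-v|$ or by $u+v$, computed exactly. Let $b\ge0$ be an integer. Before each move, a *$b$-digit rule* is shown

1. the order of the current list, whose entries carry labels;
2. for every entry $x$, the exponent $\eta=\lfloor\log x\rfloor$ and the leading digits $\lfloor2^{b-\eta}x\rfloor$.

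Its move may be any measurable function of everything shown so far and of an independent random seed. After $n-1$ moves a single number $L$ remains.

A rule is *ordinal* if it ignores item 2. Ordinal rules are in particular $0$-digit rules. They include LDM, PDM, the greedy heuristic, and every adaptive or randomized mixture of these. Methods that undo moves, such as Korf's complete search [9], are not rules in this sense.

**Theorem 1.** *For every $b$-digit rule and every integer $\ell\ge1$,*

$$\mathrm P\Big(\log\frac1L>\sum_{i=1}^{\ell}\max(b,i)+300\,\ell\Big)\le 2n\,2^{-\ell}. \tag{2}$$

The sum is at most $(\ell^2+b^2+\ell)/2$. Taking $\ell=\lceil y+\log y\rceil$, we find that with high probability

$$\log\frac1L\le\frac{y^2+b^2}{2}+O(y\log y). \tag{3}$$

Taking $\ell=\lceil y\rceil+2$ gives $\mathrm E[L]\ge n^{-c\ln n-O(1)}$ for every ordinal rule.

**Theorem 2.** *With probability $1-O(1/y)$, LDM achieves*

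$$\log\frac1L\ge\frac{y^2}{2}-y\log y-O(y).$$

Yakir's upper bound on the discrepancy is quoted in [5] with the constant (1), so we claim no novelty for the leading term of Theorem 2. We give a short proof because we need the error term, and also a version for LDM stopped early. Together, Theorems 1 and 2 confirm (1) in probability at leading order. They show that LDM has the optimal constant among all rules with $b=o(\log n)$.

**Theorem 3.** *For $0\le b\le y$ there is a $b$-digit rule that, with high probability, achieves*

$$\log\frac1L\ge\frac{y^2}{2}+\frac{b^2}{2000}-O(y\log y).$$

*It uses $O(n\log n)$ arithmetic operations and comparisons.*

This matches (3) up to the coefficient of $b^2$.

The sum in (2) has a simple interpretation. Among $2^i$ numbers, neighbors agree in about $i$ leading digits. Differencing neighbors gains those $i$ digits and halves the list, which suggests a total gain of $\sum_{i\le y}i\approx y^2/2$. Boettcher and Mertens present this argument and reject it, because it gives the wrong answer for PDM. Theorem 1 says that it is nevertheless correct as a limit on every ordinal rule.

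The difficulty is that a rule need not work in rounds. It can steer one number toward another by repeated subtractions and comparisons, as in a binary search. It also learns about numbers that it has not touched. The proof must account for all such information.

## 3 Windows

We introduce an observer who knows the seed, knows more than the rule, and exposes the numbers only as needed. This is the principle of deferred decisions, in a form familiar from digital sorting [10].

Let

$$G=\{j2^{\eta-b}:\ \eta\in\mathbb Z,\ 2^b\le j<2^{b+1}\}$$

be the grid of points at which the displayed digits change. The grid cell that contains $x$ has length between $2^{-b-1}x$ and $x$.

We call the list *separated* if, given the observer's information, the following hold:

- The numbers are independent, and each is uniform on an open interval in $(0,\infty)$, called its *window*.
- Each window has length $2^{-d}$ for an integer $d\ge0$, called its *depth*.
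- The windows are disjoint and contain no point of $G$.

In a separated list the observer knows everything that is shown to the rule. Moreover, each number is at least as large as the length of its window.

To *halve* a window means to reveal which half contains the number. This raises the depth by one and preserves independence and uniformity.

Suppose that a new number $z$ is independent of a separated list and uniform on a window $J$. The observer *inserts* $z$ by repeating the first applicable step below, until neither applies:

1. If $J$ meets a strictly longer window, halve the leftmost such window.
2. If $J$ meets another window or contains a point of $G$, halve $J$.

When step 1 halves the window of $x$ at depth $e$, we have $|z-x|<2^{1-e}$. When step 2 halves $J$ at depth $e$, either $|z-x|<2^{1-e}$ for some other number $x$, or $z$ is within $2^{-e}$ of $G$. The procedure therefore stops almost surely, and it leaves a separated list.

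The observer begins by inserting the $n$ inputs one at a time, each with depth $0$. Now let the rule choose $u$ and $v$, with depths $d_u\le d_v$. The observer reveals $v$ completely. Since $v$ lies outside the window of $u$, the result of the move is uniform on an interval of length $2^{-d_u}$ in $(0,\infty)$. It is independent of the remaining numbers, and the observer inserts it. Thus *a new number starts with the smaller of its parents' depths*.

We measure the observer's knowledge by the potential

$$\Phi=\sum_{x\text{ in the list}}f(\text{depth of }x),$$

where $f$ is a positive increasing function to be chosen. The next lemma bounds the effect of one insertion.

**Lemma 1.** *Let $h$ be a nondecreasing function with*

$$f(e+1)-f(e)\le h(e),\qquad h(e+1)\le2^{1/4}h(e)$$

*for all $e\ge0$. Let $g\ge b$ be an integer. Insert a number of depth $d$ into a separated list in which at most $2^g$ windows have depth $\ge d$. Then the expected increase of $\Phi$, including the term of the new number, is at most*

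$$f(d+g)+200\,h(d+g).$$

*Proof.* Put $H=h(d+g)$. Only windows that meet the initial window $J_0$ of $z$ take part. Call their numbers $x_i$ and their initial depths $d_i$. At most two of them are longer than $J_0$, since a longer one contains an endpoint of $J_0$. Hence at most $2^g+2\le3\cdot2^g$ take part. By independence and uniformity,

$$\mathrm P\big(|z-x_i|<2^{1-e}\big)\le4\cdot2^{\min(d,d_i)-e}. \tag{4}$$

*The new number.* Let $e=d+g+k$ with $k\ge0$, and put $\theta=2^{-k/2}$. The probability that $z\le\theta2^{-d}$ is at most $\theta$. The rest of $J_0$ meets at most $2^{b+1}/\theta+2\le2^{b+2}/\theta$ grid cells. So $z$ is within $2^{-e}$ of $G$ with probability at most

$$\theta+\frac{2^{b+2}}{\theta}\cdot2\cdot2^{-g-k}\le9\cdot2^{-k/2}.$$

Adding (4) over all $i$, we see that $J$ is halved at depth $e$ with probability at most $21\cdot2^{-k/2}$. The expected final term of $z$ is therefore at most

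$$f(d+g)+21H\sum_{k\ge0}2^{-k/4}\le f(d+g)+132H.$$

*The old numbers.* By (4), the expected increase of the term of $x_i$ is at most

$$\sum_{e\ge d_i}4\cdot2^{\min(d,d_i)-e}h(e)\le10\cdot2^{\min(d,d_i)-d_i}\,h(d_i).$$

We sum this bound over three groups.

- The windows with $d_i<d$ number at most two and contribute at most $20H$.
- The windows with $d\le d_i\le d+g$ are disjoint and lie in an interval of length $3\cdot2^{-d}$. For them $\sum2^{d-d_i}\le3$, so they contribute at most $30H$.
- The windows with $d_i>d+g$ number at most $2^g$. Since $2^{-e}h(e)$ decreases, each contributes at most $10\cdot2^{-g}H$.

The total is at most $f(d+g)+192H$. ∎

## 4 Potential Function

A move that creates a number of depth $d$ first removes at least $2f(d)$ from $\Phi$. We choose $f$ so that the subsequent insertion returns at most this much on average.

Fix $\ell$ and set, for $j\ge0$,

$$g_j=\max(b,\ell-j),\qquad D_0=0,\qquad D_{j+1}=D_j+g_j+300.$$

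For $D_j\le e<D_{j+1}$ let $\sigma(e)=1/(g_j+300)$. Define

$$f(0)=1,\qquad f(e+1)=2^{\sigma(e)}f(e),\qquad h(e)=\sigma(e)f(e).$$

Then $f(D_j)=2^j$. The hypotheses of Lemma 1 hold, because $2^\sigma-1\le\sigma$ on $[0,1]$ and

$$1\le\frac{h(e+1)}{h(e)}\le2^{1/300}\cdot\frac{301}{300}<2^{1/4}.$$

Suppose that $\Phi\le2^\ell$ and that we insert a number of depth $d$, where $D_j\le d<D_{j+1}$. Every window of depth $\ge d$ contributes at least $2^j$ to $\Phi$. There are thus at most $2^{\ell-j}$ of them, and Lemma 1 applies with $g=g_j$.

We have $g_{j+1}\ge g-1$, and hence $d+g<D_{j+2}$. It follows that $\sigma\le\tau:=1/(g+299)$ on $[d,d+g]$. The expected increase of $\Phi$ is therefore at most

$$f(d)\,2^{g\tau}(1+200\tau)\le f(d)\,2^{(g+200/\ln2)\tau}\le2f(d). \tag{5}$$

Let $\Phi_t$ be the potential after $t$ insertions, $0\le t\le2n-1$. The first $n$ insertions are the inputs, which have $f(0)=1$. By (5), the process

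$$\Phi_t+2\max(n-t,0),$$

stopped when $\Phi_t$ first exceeds $2^\ell$, is a nonnegative supermartingale. It starts at $2n$. The maximal inequality gives $\mathrm P(\max_t\Phi_t>2^\ell)\le2n2^{-\ell}$, which proves the following.

**Lemma 2.** *With probability at least $1-2n2^{-\ell}$, the following holds after every insertion: no depth exceeds $D_\ell$, and for each $j\le\ell$ at most $2^{\ell-j}$ windows have depth $\ge D_j$.*

On this event every number that ever appears is at least $2^{-D_\ell}$. Since $D_\ell=\sum_{i=1}^\ell\max(b,i)+300\ell$, Theorem 1 follows. ∎

The same bound thus applies to a rule that may discard inputs and stop at any time.

## 5 Fibonacci Bound

We use the exact recursion for LDM, which goes back to Lueker and Yakir [2,4] and is derived in [5, Sec. 3]. Let $S_1,\dots,S_{n+1}$ be the partial sums of independent exponentials of rate $1$. The sorted inputs can be represented as $S_i/S_{n+1}$, $i\le n$, so we run LDM on $S_1,\dots,S_n$ and rescale at the end.

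When $m$ numbers remain, they are, conditionally on the orders seen so far, the partial sums of independent exponentials with rates $(\lambda_1,\dots,\lambda_m)$. Initially all rates are $1$. For $m\ge3$ the next tuple is either

$$(\lambda_1+\lambda_m,\dots,\lambda_k+\lambda_m,\lambda_k,\dots,\lambda_{m-2}) \tag{6}$$

for some $1\le k\le m-2$, or

$$(\lambda_1+\lambda_m,\dots,\lambda_{m-2}+\lambda_m,\lambda_m). \tag{7}$$

We call (7) a *stall*. It has probability $\prod_{i\le m-2}\lambda_i/(\lambda_i+\lambda_m)$.

The Fibonacci model of [5] rests on the Ansatz that the new tuple $\lambda'$ satisfies $\lambda'_i=\lambda_{i-1}$. Apart from stalls, this holds as an inequality.

**Lemma 3.** *Every tuple that occurs is nonincreasing and satisfies $\lambda_i-\lambda_{i+1}\le\lambda_m$ for $i\le m-2$. Unless it was produced by a stall, this also holds for $i=m-1$. Furthermore, $\lambda'_i\ge\lambda_{i-1}$ for $2\le i\le m-2$, and also for $i=m-1$ unless the step from $\lambda$ to $\lambda'$ is a stall.*

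*Proof.* We use induction. The successive differences in (6) are $\lambda_m$ and the old differences with $i\le m-3$. All lie between $0$ and the new last entry $\lambda_{m-2}\ge\lambda_m$. In (7) the last entry is unchanged, and the differences are the old ones with $i\le m-3$, followed by $\lambda_{m-2}$. This proves the first two claims. In the range of the last claim, $\lambda'_i$ equals either $\lambda_{i-1}$ or $\lambda_i+\lambda_m\ge\lambda_{i-1}$. ∎

**Lemma 4.** *Let $3\le m\le n/8$, and stop LDM when $m$ numbers remain. With probability $1-O(1/m)$, the largest of them, $M$, satisfies*

$$\log\frac1M\ge\frac{y^2-\log^2m}{2}-y\log y-O(y).$$

*Proof.* Let $\Lambda(j)$ and $R(j)$ be the first and last entries of the tuple of length $j$, and put $\Lambda(j)=1$ for $j>n$. Then

$$\Lambda(j)=1+\sum_{i=j+1}^{n}R(i). \tag{8}$$

If the tuple of length $j$ was not produced by a stall, iterating the last claim of Lemma 3 gives $R(j)\ge\Lambda(2j-1)$. If it was, then $R(j)=R(j+1)$.

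Two stalls in a row are rare. A tuple of length $j$ that was not produced by a stall has $\lambda_i\le(j-i+1)\lambda_j$. The probability that the next two steps both stall is therefore at most

$$\prod_{i=1}^{j-3}\frac{\lambda_i}{\lambda_i+\lambda_j}\cdot\frac{\lambda_i+\lambda_j}{\lambda_i+2\lambda_j}\le\prod_{q=4}^{j}\frac q{q+2}=\frac{20}{(j+1)(j+2)}.$$

With probability at least $1-20/m$, no two consecutive stalls occur before we stop. On this event

$$R(j)\ge\Lambda(2j+1)\qquad(m\le j\le n). \tag{9}$$

We compare $\Lambda$ with the terms of the continuum solution in [5],

$$p_k(x)=\frac{2^{\binom k2}}{k!}\big(2^{1-k}n-x\big)_+^k,\qquad p_{k+1}(x)=\int_x^\infty p_k(2u)\,du.$$

We claim that $\Lambda(j)\ge p_k(j+3)$ for all $k\ge1$ and $j\ge m$. For $k=1$ this follows from (8) and $R\ge1$. Given the claim for $k$, (8) and (9) yield

$$\Lambda(j)\ge\sum_{i>j}p_k(2i+4)\ge\int_{j+1}^\infty p_k(2u+4)\,du=p_{k+1}(j+3).$$

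Now take $k=\lfloor\log(n/4m)\rfloor$, so that $2^{-k}n\ge2m+4$ and $y-k\le\log m+3$. Then

$$\log R(m)\ge\log p_k(2m+4)\ge\frac{y^2-(y-k)^2}{2}-\frac k2-\log k!.$$

Before rescaling, the largest number has conditional mean at most $m/R(m)$. It is therefore at most $m^2/R(m)$ with probability at least $1-1/m$. Finally, $\mathrm P(S_{n+1}<1)\le1/(n+1)!$ and $\log k!\le y\log y$. ∎

Differencing never increases the maximum of the list. Lemma 4 with $m=\lceil y\rceil$ therefore proves Theorem 2.

## 6 Leading Digits

By (2), digits can only help substantially once the list has shrunk to about $2^b$ numbers. Our rule therefore starts with LDM and later switches to cancellations among larger groups. These are found by the pigeonhole principle, in rounds, as in the algorithms of Blum, Kalai and Wasserman [11] and of Wagner [12]. As in [3], leftover numbers are absorbed by differencing them against smaller ones.

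Let $C$ be a large absolute constant. If $b^2\le Cy\log y$, LDM already proves Theorem 3. Otherwise put

$$s=\lfloor b/200\rfloor,\qquad m=2^{8s}.$$

Then $s\to\infty$. The $O(y\log y)$ terms below do not depend on $C$, so we may assume that they are much smaller than $s^2$. We set aside $\lceil n/2\rceil$ inputs as a *reserve*.

**Stage 1.** Run LDM on the other inputs until $m$ numbers remain. By Lemma 4 there is a deterministic integer

$$r_*=y^2/2-32s^2+O(y\log y)$$

such that, with high probability, all of them are below $2^{-r_*}$. If this fails, the rule finishes arbitrarily. Otherwise it splits them by their labels into $128$ pools $P_0,\dots,P_{127}$ of equal size.

**Stage 2.** Define

$$r_j=r_*+(j-127)s,\qquad N_j=2^{8s-7-9\lfloor j/128\rfloor},\qquad j_1=128\Big\lfloor\frac{4s-7}{9}\Big\rfloor.$$

For $j\le j_1$ we have $N_j\ge2^{4s}$. We build pools $P_j$, $j\le j_1$, such that $P_j$ consists of $N_j$ numbers of absolute value below $2^{-r_j}$. The first $128$ pools have this property.

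Here it is convenient to allow signed numbers. The list holds the absolute values and the rule remembers the signs. Adding or subtracting two signed numbers is one move, and the order of the list determines the sign of the result.

Half of each pool $P_j$, chosen by labels, is put aside as the *rung* $Q_j$. If $j+128\le j_1$, the other half is used to produce $P_{j+128}$. Let $q=r_{j+128}+6$. Since $b\ge128s+6$, the rule can read the integer

$$T(x)=\lfloor2^qx\rfloor,\qquad|T(x)|\le2^{128s+6},$$

for each $x$ in this half.

A sum of $64$ such integers takes fewer than $2^{128s+14}$ values. As long as $N_j/4$ numbers of this half are unused, they have at least $(2^{4s-8})^{64}>2^{128s+14}$ subsets of size $64$. Two of these subsets have the same $T$-sum. Deleting their common elements leaves disjoint nonempty sets $B,B'$ of equal size, and

$$z=\sum_{x\in B}x-\sum_{x\in B'}x\qquad\text{satisfies}\qquad|z|<64\cdot2^{-q}=2^{-r_{j+128}}.$$

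The rule selects $B,B'$ from the labels and $T$-values alone, forms $z$, and places it in $P_{j+128}$. This consumes at most $128$ numbers, so it can be done $N_j/512=N_{j+128}$ times.

**Stage 3.** Theorem 2 provides a deterministic $r_{\rm res}=y^2/2+O(y\log y)$ such that LDM on $\lceil n/2\rceil$ uniform inputs ends below $2^{-r_{\rm res}}$ with high probability. Let $j_0$ be the largest index with $r_{j_0}\le r_{\rm res}$. Our choice of $C$ ensures $0\le j_0<j_1$.

Keep the reserve and the rungs $Q_j$ with $j_0<j\le j_1$. Difference all other numbers, in the order of their labels, down to one number $w\le1$. Difference $w$ with one reserve input $U$. Then run LDM on the reserve, with $|w-U|$ in place of $U$.

Given $w$, the density of $|w-U|$ is supported in $[0,1]$ and is at most $2$. The failure probability of LDM therefore at most doubles. With high probability we obtain a number $X\le2^{-r_{j_0}}$.

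Finally, for $j=j_0+1,\dots,j_1$, replace $X$ by $\big|X-|x|\big|$ for each $x\in Q_j$ in turn. We show in the Appendix that with high probability

$$\sum_{x\in Q_j}|x|\ge2^{-r_{j-1}}\qquad\text{for all }j_0<j\le j_1. \tag{10}$$

Suppose that $X\le2^{-r_{j-1}}$ when rung $j$ is started. While $X>2^{-r_j}$, each move lowers $X$ by $|x|$. By (10), $X$ must drop to $2^{-r_j}$ or below by the end of the rung, and once there it stays there. All inputs have now been used, and

$$\log\frac1L\ge r_{j_1}=\frac{y^2}{2}+\Big(\frac{512}{9}-32\Big)s^2+O(y\log y)\ge\frac{y^2}{2}+\frac{b^2}{2000}-O(y\log y).$$

Stage 2 needs at most $m$ collisions, and each is found by sorting $2^{128s+14}$ subset sums. This takes $O(s\,2^{136s})=o(n)$ operations. The other stages take $O(n\log n)$. This proves Theorem 3. ∎

## 7 Conclusion

For uniform inputs, the constant $1/(2\ln2)$ proposed in [5] for one algorithm is the optimum over all irrevocable differencing rules that only compare. The obstruction is a lack of information. A new number is known only as precisely as the less precise of its parents. Sorting refines it only by about the logarithm of the number of entries that are known at least as well. Reading $b\le\log n$ leading digits adds $\Theta(b^2)$ to the exponent, up to the error term. For $b$ proportional to $\log n$, a rule with $O(n\log n)$ operations thus beats every ordinal rule at leading order.

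Our bounds do not settle the next order. For ordinal rules, Theorems 1 and 2 leave a gap of order $\log n\log\log n$ in the exponent, and we do not know whether LDM is optimal on that scale. The exact coefficient of $b^2$ is also open, as is the power of rules that may compare short signed sums before committing to a move.

## Appendix A: Weight of the Rungs

We prove (10). Let the observer of Section 3 follow Stage 1, with $b=0$ and $\ell=\lceil y+\log y\rceil$, ignoring the reserve. By Lemma 2, with high probability at most $2^{2s}$ of the final $m$ windows have depth at least

$$d':=D_{\ell-2s}=y^2/2-2s^2+O(y\log y).$$

The observer knows whether this has happened. Since powers of two lie in $G$, the observer also knows whether Stage 1 succeeded. We condition on a history for which both events hold. The numbers of depth at least $d'$ are revealed completely and called *frozen*. The others are *free*.

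The signed numbers formed in Stage 2 are selected by the labels and $T$-values alone. From now on the observer therefore no longer separates windows, and windows may have any length. When $T(x)$ is read, the window of a free $x$ is intersected with an interval of length $2^{-q}$.

When a sum $z$ is formed from frozen numbers only, it is frozen. Otherwise the observer reveals all but one of its free constituents. Then $z$ is free, with a window as long as that of the remaining constituent. Free numbers stay conditionally independent and uniform on their windows. Since the sums use disjoint sets, no pool has more than $2^{2s}$ frozen numbers.

Let $W_j$ be the sum of the reciprocal window lengths of the free numbers in $P_j$, taken when that pool is formed. For $j<128$ we have $W_j\le m2^{d'}$.

Reading $T(x)$ cuts a window of length $\delta$ into at most $2^q\delta+2$ pieces. Each piece is selected with probability proportional to its length. The expected reciprocal length afterwards is thus at most $2^q+2/\delta$. Summing over the $N_j/2=2^8N_{j+128}$ numbers that are read gives

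$$\mathrm E[W_{j+128}]\le2^{14}N_{j+128}\,2^{r_{j+128}}+2\,\mathrm E[W_j].$$

The quantity $N_j2^{r_j}$ grows by a factor $2^{128s-9}\ge4$ when $j$ increases by $128$. By induction,

$$\mathrm E[W_j]\le2^{15}N_j2^{r_j}+2^{\lfloor j/128\rfloor}m\,2^{d'}.$$

For $j_0<j\le j_1$ we have $2^{\lfloor j/128\rfloor}m\le2^{9s}$. By the choice of $C$ we also have $r_j>r_{\rm res}\ge d'+9s$. Hence $\mathrm E[W_j]\le2^{16}N_j2^{r_j}$.

The expected number of free $x\in P_j$ with $|x|<2^{-r_j-s}$ is therefore at most

$$2\cdot2^{-r_j-s}\,\mathrm E[W_j]\le2^{17-s}N_j.$$

By Markov's inequality this number exceeds $N_j/8$ with probability at most $2^{20-s}$. There are only $O(s)$ rungs, so with high probability this happens for none of them.

At most $2^{2s}\le N_j/8$ numbers of $P_j$ are frozen. Among the $N_j/2$ numbers of $Q_j$, at least $N_j/4$ then have absolute value at least $2^{-r_j-s}$. Consequently

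$$\sum_{x\in Q_j}|x|\ge2^{3s-2-r_j}\ge2^{-r_{j-1}},$$

which is (10). ∎

## References

1. N. Karmarkar, R.M. Karp, G.S. Lueker, A.M. Odlyzko, *Probabilistic analysis of optimum partitioning*, J. Appl. Probab. **23**, 626 (1986)
2. G.S. Lueker, *A note on the average-case behavior of a simple differencing method for partitioning*, Oper. Res. Lett. **6**, 285 (1987)
3. N. Karmarkar, R.M. Karp, *The differencing method of set partitioning*, Tech. Rep. UCB/CSD 82/113, University of California, Berkeley (1982)
4. B. Yakir, *The differencing algorithm LDM for partitioning: a proof of a conjecture of Karmarkar and Karp*, Math. Oper. Res. **21**, 85 (1996)
5. S. Boettcher, S. Mertens, *Analysis of the Karmarkar-Karp differencing algorithm*, Eur. Phys. J. B **65**, 131 (2008), arXiv:0802.4040
6. D. Gamarnik, E.C. Kızıldağ, *Algorithmic obstructions in the random number partitioning problem*, arXiv:2103.01369
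7. R. Mallarapu, M. Sellke, *Strong low degree hardness for the number partitioning problem*, arXiv:2505.20607
8. N. Vafa, V. Vaikuntanathan, *Symmetric perceptrons, number partitioning and lattices*, arXiv:2501.16517
9. R.E. Korf, *A complete anytime algorithm for number partitioning*, Artif. Intell. **106**, 181 (1998)
10. D.E. Knuth, *The Art of Computer Programming*, Vol. 3, 2nd edn. (Addison-Wesley, 1998)
11. A. Blum, A. Kalai, H. Wasserman, *Noise-tolerant learning, the parity problem, and the statistical query model*, J. ACM **50**, 506 (2003)
12. D. Wagner, *A generalized birthday problem*, in *CRYPTO 2002*, Lect. Notes Comput. Sci. **2442**, 288 (2002)
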